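\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[compress]{cite}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Quantization to a Common Cluster Center:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Koyuncu's asymptotic formula for quantizing two $d$-dimensional sources to a common center under a weighted sum of $r$th power distortions. We obtain the optimal distortion and point density for every $d$ and every $r>1$ from one short averaging argument, which assumes no result from quantization theory. It turns out that the formula cannot be proved exactly as it was stated. Under a moment condition, it is correct when $d=1$ or $r=2$. It is correct for all $d$ and $r>1$ if clusters must be assigned through a weighted mean of the two sources. With unrestricted assignments, $d\geq 2$ and $r\neq 2$, its coefficient is always too large, and our argument gives the right one. The formula also fails at $r=1$.
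\end{abstract}

\section{Introduction}
\subsection{Center Based Clustering at High Resolution}
Let a random vector in $\R^d$ have density $f$ and a finite moment of order greater than $2$. By Zador's theorem \cite{zador,bw,gl}, the least mean squared error attainable with $n$ cluster centers is
\begin{align}\label{zador}
\kappa_d\, n^{-\frac2d}\|f\|_{\frac{d}{d+2}}+o(n^{-\frac2d}),
\end{align}
where $\|f\|_p\triangleq(\int f^p)^{1/p}$ and $\kappa_d$ is a dimensional constant. Optimal centers have point density proportional to $f^{d/(d+2)}$ \cite{bucklew,gl}. Here and below, codebooks $U_n\subset\R^d$ with $\#U_n\leq n$ are said to have \emph{point density} $\lambda$ if
\[
\mu_n(\psi)\triangleq\frac1n\sum_{u\in U_n}\psi(u)\longrightarrow\int\psi\lambda\quad\text{for all bounded continuous }\psi.
\]
Similar results are known for input-weighted quadratic distortions \cite{lcg}, Riemannian metrics \cite{gruber}, and Bregman divergences \cite{lb,bp}. See \cite{aydin} for a recent account.

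\subsection{Problem Statement}
Let $X_1,X_2\in\R^d$ have a joint density, and let $\lambda_2>0$ and $r>1$. Koyuncu \cite{koyuncu} studies the minimization of
\begin{align}\label{delta}
\delta(U)\triangleq\E\min_{u\in U}\bigl\{\|X_1-u\|^r+\lambda_2\|X_2-u\|^r\bigr\}
\end{align}
over codebooks $U$ of at most $n$ points. Put
\[
\alpha\triangleq\lambda_2^{\frac1{r-1}},\qquad a\triangleq\frac{\alpha}{1+\alpha},\qquad b\triangleq\frac1{1+\alpha},\qquad Z\triangleq bX_1+aX_2,\qquad V\triangleq X_1-X_2.
\]
The pair $(Z,V)$ has density $f(z,v)\triangleq f_{X_1,X_2}(z+av,z-bv)$. We keep the constants $c_3\triangleq\frac{r\alpha^{r-2}}{2(1+\alpha)^{r-3}}$ and $c_4\triangleq a^{r-1}\E\|V\|^r$ of \cite{koyuncu}, and write
\[
H(v)\triangleq\|v\|^{r-2}\Bigl(\mathbf I+(r-2)\frac{vv^T}{\|v\|^2}\Bigr),\qquad B(z)\triangleq\int H(v)f(z,v)\dd v.
\]
The main result of \cite{koyuncu}, its Theorem 2, asserts that the minimum of $\delta$ is
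\begin{align}\label{formula}
c_4+c_3\kappa_d\,n^{-\frac2d}\bigl\|(\det B)^{\frac1d}\bigr\|_{\frac d{d+2}}+o(n^{-\frac2d}),
\end{align}
and that the optimal point density is proportional to $(\det B)^{1/(d+2)}$.

That statement includes $r=1$ and has no integrability hypothesis. Examples \ref{exone} and \ref{exmoment} show that it fails at $r=1$ and that some hypothesis is needed. We assume that, for some $\epsilon>0$,
\begin{align}\label{moment}
\E\bigl[\|V\|^r+\|Z\|^{r+2\epsilon}+\|V\|^{r-2}(1+\|Z\|)^{2+2\epsilon}\bigr]<\infty.
\end{align}
For $r\geq2$, it suffices that $X_1$ and $X_2$ have a moment of order greater than $r$, which is the usual hypothesis for $r$th power distortions. For every $r>1$, the condition covers bounded densities of compact support and nondegenerate Gaussians. The density need not be continuous.

\subsection{Results and Related Work}
The derivation in \cite{koyuncu} expands the cost to second order, integrates out $v$, and then applies the theorem of Li, Chaddha and Gray \cite{lcg}. The middle step exchanges the integral over $v$ with the minimum over the centers. This gives only an inequality, since the best center can depend on $v$. The exchange amounts to replacing $\delta$ by
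\begin{align}\label{deltabar}
\bar\delta(U)\triangleq\min_{\pi:\R^d\to U}\E\bigl[\|X_1-\pi(Z)\|^r+\lambda_2\|X_2-\pi(Z)\|^r\bigr],
\end{align}
where the measurable assignment $\pi$ sees only $Z$.

We prove (\ref{formula}) and its point density for $\bar\delta$, for all $d$ and $r>1$. The same proof gives the exact asymptotics of $\delta$ (Theorem \ref{main}). A separate argument shows that $\delta$ obeys (\ref{formula}) if and only if $d=1$ or $r=2$ (Theorem \ref{strict}). Thus, under (\ref{moment}), we prove the original statement wherever it is true and correct it wherever it is not.

Most of the work behind \cite{koyuncu} lies in the two results that it imports, namely (\ref{zador}) and the formula of \cite{lcg}. The standard proof of (\ref{zador}), due to Graf and Luschgy \cite{gl}, proceeds in stages. It establishes a limit for the uniform law on a cube, treats step densities by isolating the cubes with ``firewalls'' of extra centers, approximates general densities, and controls the tails. The point density takes a further argument. The closest rigorous result that we know is that of Boutoille and Pag\`es \cite{bp}, who carry out this program for Bregman divergences and continuous matrix fields. They allow other exponents and singular sources, which we do not need, but their matrix is determined by the location $z$.

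Our proof handles a general density at once. For the lower bound, we average over a window a few centers wide. For the upper bound, we shift periodic codebooks at random. We need no preliminary limit theorem for the cube and no approximation by step densities, and a single inequality gives both the lower bound and the point density. The only outside tools are textbook measure theory, including continuity of translation in $L^1$ and Lebesgue's density theorem.

Several ideas are borrowed. The picture of a locally periodic codebook is Gersho's \cite{gersho}, and limits described by a cell problem appear in \cite{bjr}. Sandier and Serfaty \cite{ss} obtain lower bounds for two-scale energies by averaging over translations. Charging a price for rate is the Lagrangian method of \cite{gll}. Our auxiliary grid does the job of the firewall in \cite{gl}, and Lemma \ref{net} is a pointwise form of Pierce's lemma \cite{pierce,gl}, proved with dyadic shells as in \cite{dss}. That a fixed codebook benefits from partitions adapted to the distortion measure is a theme of \cite{mwz}.

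\subsection{Organization of the Paper}
Section \ref{secprelim} sets up notation. Section \ref{secquad} contains the averaging argument, and Section \ref{secpowers} applies it to $r$th powers, which completes the proof of the main theorem. Section \ref{secvalid} determines when (\ref{formula}) holds, and Section \ref{secconc} concludes.

\section{Preliminaries}\label{secprelim}
We write $\beta\triangleq2/d$, $|\cdot|$ for volume, and $\|A\|$ for the operator norm. For a positive semi-definite matrix $A$ and a nonempty locally finite set $S\subset\R^d$, let
\[
q(A,S)\triangleq\min_{s\in S}s^TAs.
\]
All our matrices will satisfy, for a fixed $\gamma\geq1$,
\begin{align}\label{elliptic}
h^TAh\geq\gamma^{-2}\|A\|\,\|h\|^2\quad\text{for all }h.
\end{align}
This makes the minimum local. If $S$ contains a point $s_0$ with $\|s_0\|\leq\ell$, then
\begin{align}\label{local}
s^TAs\geq s_0^TAs_0\geq q(A,S)\quad\text{whenever }\|s\|\geq\gamma\ell.
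\end{align}
Hence $q(A,S)$ is attained at a point of norm at most $\gamma\ell$, and any two such matrices satisfy
\begin{align}\label{lipschitz}
|q(A,S)-q(A',S)|\leq(\gamma\ell)^2\|A-A'\|.
\end{align}

A \emph{pattern} is a periodic set $P=F+\Gamma\Z^d$, where $\Gamma$ is an invertible matrix and $F$ is a nonempty finite set of points distinct modulo $\Gamma\Z^d$. Its cell is $\Pi\triangleq\Gamma[0,1)^d$ and its density is $\rho(P)\triangleq\#F/|\Pi|$. We call $P$ \emph{rational} if $F$ and $\Gamma$ have rational entries. Let $\tilde P\triangleq P-Y$, with $Y$ uniform on $\Pi$. The law of $\tilde P$ is translation invariant, and $\tilde P$ has on average $\rho(P)|O|$ points in a set $O$. Define
\[
\kappa_d\triangleq\inf_P\rho(P)^\beta\,\E\,q(\mathbf I,\tilde P).
\]
The quantity being minimized does not change when $P$ is dilated. We have $\kappa_d>0$, because for $\rho(P)=1$ the set $\tilde P$ misses a ball of volume $\frac12$ with probability at least $\frac12$. Example \ref{exzador} will show that $\kappa_d$ is the constant in (\ref{zador}). For positive definite $A$, the substitution $P\mapsto A^{1/2}P$ divides densities by $(\det A)^{1/2}$, so that
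\begin{align}\label{det}
\inf_P\rho(P)^\beta\,\E\,q(A,\tilde P)=\kappa_d(\det A)^{\frac1d}.
\end{align}

The following codebook will supply an integrable majorant.

\begin{lemma}\label{net}
For each $\epsilon>0$ there is $C=C(d,\epsilon)$ such that, for every $\tau>0$, some set $N_\tau$ of at most $1+C\tau^{-d}$ points satisfies
$\mathrm{dist}(z,N_\tau)\leq\min\{\|z\|,\,C\tau(1+\|z\|)^{1+\epsilon}\}$ for all $z\in\R^d$.
\end{lemma}
\begin{proof}
Let $N_\tau=\bigcup_{i\geq0}\bigl(\tau2^{(1+\epsilon)i}\Z^d\cap[-2^i,2^i]^d\bigr)$, which contains $0$. The $i$th set has at most $(3\cdot2^{-\epsilon i}/\tau)^d$ nonzero points, and these bounds form a geometric series. Given $z$, take the least $i$ with $\|z\|\leq2^i$, so that $2^i\leq2(1+\|z\|)$, and round each coordinate of $z$ toward zero in the $i$th grid.
\end{proof}

\section{Locally Quadratic Distortions}\label{secquad}
Let $G(z,v,h)\geq0$ be measurable, where $z,h\in\R^d$ and $v\in\R^k$. We allow $k=0$, in which case $v$ and the integrals over it are absent. Consider
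\[
D(U)\triangleq\iint\min_{u\in U}G(z,v,u-z)\dd v\dd z.
\]
With $\omega(z)\triangleq(1+\|z\|)^{2+2\epsilon}$, we assume the following for almost every $(z,v)$.
\begin{enumerate}
\item[(A1)] $G$ is convex in $h$, and $G(z,v,h)=h^TA(z,v)h+o(\|h\|^2)$ as $h\to0$. The symmetric matrices $A(z,v)$ satisfy (\ref{elliptic}) and do not vanish almost everywhere.
\item[(A2)] $G(z,v,h)\leq W(z,v)\|h\|^2$ for $\|h\|\leq\|z\|$, where $\iint W\omega<\infty$.
\end{enumerate}
No uniformity in $(z,v)$ is required of the remainder in (A1). Note that $\|A\|\leq W$, so $A$ is integrable. Define the cost of a pattern at $z$, and the best normalized cost, by
\[
e_z(P)\triangleq\int\E\,q(A(z,v),\tilde P)\dd v,\qquad K(z)\triangleq\inf_P\rho(P)^\beta e_z(P).
\]
For almost every $z$, dominated convergence shows that $e_z(P)$ is continuous in $(F,\Gamma)$. The infimum may therefore be taken over the countably many rational patterns, and $K$ is measurable. By (\ref{elliptic}),
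\begin{align}\label{kbounds}
\gamma^{-2}\kappa_d\int\|A(z,v)\|\dd v\leq K(z)\leq\kappa_d\int\|A(z,v)\|\dd v.
\end{align}
Thus $J\triangleq\|K\|_{d/(d+2)}$ is positive, and H\"older's inequality gives $J\leq(\int K\omega)(\int\omega^{-d/2})^{\beta}<\infty$. Let $\lambda$ be the probability density proportional to $K^{d/(d+2)}$. Then
\[
K=J\lambda^{1+\beta}.
\]
In the rest of this section, $t\triangleq n^{-1/d}$.

\subsection{The Lower Bound}
Let $U_n$ be any codebooks with $\#U_n\leq n$. Fix an integer $m\geq1$, and put
\[
M\triangleq\gamma m\sqrt d,\qquad Q\triangleq[0,m^2]^d,\qquad Q^+\triangleq[-M,m^2+M]^d.
\]
We magnify the codebook, add a sparse grid, and view the result from $z$:
\[
S_z\triangleq(t^{-1}U_n\cup m\Z^d)-t^{-1}z.
\]
Because of the grid, (\ref{local}) and (\ref{lipschitz}) apply to every translate of $S_z$, with $\gamma\ell=M$.

We first replace $G$ by its quadratic part. The error
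\[
\eta_n(z,v)\triangleq\sup_{\|s\|\leq M}\bigl(s^TA(z,v)s-t^{-2}G(z,v,ts)\bigr)
\]
lies between $0$ and $M^2\|A(z,v)\|$ and tends to $0$ almost everywhere. Hence $\iint\eta_n\to0$. Every $s\in S_z$ satisfies $t^{-2}G(z,v,ts)\geq q(A(z,v),S_z)-\eta_n(z,v)$. For $\|s\|\leq M$ this is immediate. For $\|s\|>M$, shrink $s$ to length $M$, which by convexity does not increase $G$, and use (\ref{local}). Therefore
\begin{align}\label{step1}
n^\beta D(U_n)\geq\iint q(A(z,v),S_z)\dd v\dd z-o(1).
\end{align}

Next, substitute $z+ty$ for $z$, and note that $S_{z+ty}=S_z-y$. By (\ref{lipschitz}) and continuity of translation in $L^1$, the integral in (\ref{step1}) equals
\begin{align}\label{step2}
\iint q(A(z+ty,v),S_z-y)\dd v\dd z=\iint q(A(z,v),S_z-y)\dd v\dd z+o(1),
\end{align}
uniformly in $y\in Q$. For such $y$, the last minimum uses only points of $S_z\cap Q^+$. It is thus at least $q(A(z,v),P_z-y)$, where $P_z\triangleq(S_z\cap Q^+)+m^2\Z^d$. This pattern has density at most
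\[
\rho_n(z)\triangleq\#(S_z\cap Q^+)/|Q|.
\]
Averaging over $y\in Q$ and integrating over $v$ produces $e_z(P_z)$, which is at least $K(z)\rho_n(z)^{-\beta}$ by the definition of $K$. We have shown that
\begin{align}\label{step3}
n^\beta D(U_n)\geq J\int\lambda^{1+\beta}\rho_n^{-\beta}-o(1).
\end{align}

Finally, let $w\geq0$ be continuous with compact support. The weighted AM--GM inequality gives
\[
\lambda^{1+\beta}\rho_n^{-\beta}+\beta w\rho_n\geq(1+\beta)\,w^{\frac\beta{1+\beta}}\lambda.
\]
By uniform continuity of $w$, and a Riemann sum for the grid points,
\[
\int w\rho_n=\frac1{n|Q|}\sum_{u\in U_n\cup tm\Z^d}\int_{Q^+}w(u-ty)\dd y\leq\frac{|Q^+|}{|Q|}\Bigl(\mu_n(w)+m^{-d}\int w\Bigr)+o(1).
\]
Insert both estimates in (\ref{step3}). Let $n\to\infty$ and then $m\to\infty$. Since $|Q^+|/|Q|\to1$ and $\mu_n(w)\leq\sup w$, we obtain
\begin{align}\label{lower}
\liminf_{n\to\infty}\Bigl(\frac{n^\beta D(U_n)}J+\beta\mu_n(w)\Bigr)\geq(1+\beta)\int w^{\frac\beta{1+\beta}}\lambda.
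\end{align}
The left side is increasing in $w$. By monotone convergence, (\ref{lower}) therefore holds for every bounded continuous $w\geq0$.

\subsection{The Upper Bound}
Fix $\theta\in(0,1)$, and list the rational patterns as $P_1,P_2,\ldots$, with cells $\Pi_1,\Pi_2,\ldots$ For almost every $z$ with $\lambda(z)>0$, some $j$ satisfies
\begin{align}\label{choice}
\rho(P_j)<\theta^2\lambda(z)\quad\text{and}\quad e_z(P_j)<\theta^{-3\beta}J\lambda(z).
\end{align}
Indeed, dilate a pattern that nearly attains $K(z)$ to density $\theta^{5/2}\lambda(z)$, and perturb it to a rational one. Let $\Omega_j$ be the measurable set of those $z$ for which $j$ is the first such index.

For each $j$, keep the points $u$ of the random set $t\tilde P_j$ for which $\Omega_j$ fills at least a fraction $\theta$ of $u+t\Pi_j$. The sets $u+t\Pi_j$, $u\in t\tilde P_j$, cover $\R^d$ exactly $\rho(P_j)|\Pi_j|$ times. So, whatever the shifts, the total number of points kept is at most
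\[
\sum_j\frac{\rho(P_j)|\Omega_j|}{\theta t^d}\leq\theta n\sum_j\int_{\Omega_j}\lambda=\theta n.
\]
Let $U_n$ consist of these points and the set $N_{ct}$ of Lemma \ref{net}. We choose $c=c(\theta)$ so large that $\#U_n\leq n$ for all large $n$. By the lemma and (A2),
\[
g_n(z,v)\triangleq t^{-2}\,\E\min_{u\in U_n}G(z,v,u-z)\leq(Cc)^2\,W(z,v)\,\omega(z),
\]
and the right side is integrable. It remains to bound $g_n$ pointwise.

Let $z$ be a density point of $\Omega_j$, and let (A1) hold at $(z,v)$. By (\ref{local}), $q(A(z,v),\tilde P_j-t^{-1}z)$ is attained at a point $s$ whose norm is bounded independently of $t$ and the shift. The point $u=z+ts$ belongs to $t\tilde P_j$. The set $u+t\Pi_j$ lies in a ball of radius $O(t)$ about $z$, in which the complement of $\Omega_j$ has volume $o(t^d)$. Thus $u$ is kept once $t$ is small, whatever the shift. By (A1) and translation invariance,
\[
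\limsup_{n\to\infty}g_n(z,v)\leq\E\,q(A(z,v),\tilde P_j).
\]
Where $\lambda(z)=0$, we have $A(z,v)=0$ almost everywhere by (\ref{kbounds}). There $g_n\to0$, since $N_{ct}$ has a point within $O(t)$ of $z$. Lebesgue's density theorem, the reverse Fatou lemma and (\ref{choice}) now give
\begin{align}\label{upper}
\limsup_{n\to\infty}n^\beta\,\E D(U_n)\leq\sum_j\int_{\Omega_j}e_z(P_j)\dd z\leq\theta^{-3\beta}J.
\end{align}

The two bounds combine as follows.

\begin{theorem}\label{general}
Under (A1) and (A2), $n^{2/d}\inf_{\#U\leq n}D(U)\to J=\|K\|_{\frac d{d+2}}$. Any codebooks with $\#U_n\leq n$ and $n^{2/d}D(U_n)\to J$ have point density $\lambda\propto K^{\frac d{d+2}}$.
\end{theorem}
\begin{proof}
For the limit, take $w=1$ in (\ref{lower}) and let $\theta\to1$ in (\ref{upper}). For the point density, take $w=1+\sigma\psi$ in (\ref{lower}), with $\psi$ bounded and continuous and $\sigma>0$ small. Since $\mu_n(1)\leq1$,
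\[
1+\beta+\beta\sigma\liminf_{n\to\infty}\mu_n(\psi)\geq1+\beta+\beta\sigma\int\psi\lambda-O(\sigma^2).
\]
Letting $\sigma\to0$ gives $\liminf\mu_n(\psi)\geq\int\psi\lambda$. The same holds for $-\psi$.
\end{proof}

\begin{example}\label{exzador}
Take $k=0$ and $G(z,h)=f(z)\|h\|^2$. Then $K=\kappa_df$, and Theorem \ref{general} is (\ref{zador}). In particular, our $\kappa_d$ is the usual constant. Theorem 1 of \cite{koyuncu}, on $L$ sources with $r=2$ and moments of order greater than $2$, follows as well. Indeed, with $c_1=\sum_i\lambda_i$ and $z=\sum_i\lambda_ix_i/c_1$, we have $\sum_i\lambda_i\|u-x_i\|^2=\sum_i\lambda_i\|z-x_i\|^2+c_1\|u-z\|^2$.\hfill\qedsymbol
\end{example}

\section{Distortions with Arbitrary Powers}\label{secpowers}
We return to (\ref{delta}) and (\ref{deltabar}). For $x\neq0$, the function
\[
\phi(x,h)\triangleq\|x+h\|^r-\|x\|^r-r\|x\|^{r-2}x^Th
\]
is convex and nonnegative in $h$, and equals $\frac r2h^TH(x)h+o(\|h\|^2)$ as $h\to0$. Moreover,
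\begin{align}\label{phibound}
\phi(x,h)\leq C_r(\|x\|+\|h\|)^{r-2}\|h\|^2.
\end{align}
By homogeneity it suffices to check this for $\|x\|=1$, where $\phi$ is $O(\|h\|^2)$ for $\|h\|\leq\frac12$ and $O(\|h\|^r)$ otherwise.

Since $\lambda_2b^{r-1}=a^{r-1}$ and $a+b=1$, the cost of the center $z+h$ for the samples $z+av$ and $z-bv$ is
\[
\|h-av\|^r+\lambda_2\|h+bv\|^r=a^{r-1}\|v\|^r+\phi(-av,h)+\lambda_2\phi(bv,h).
\]
The first term on the right has mean $c_4$. Hence $\delta-c_4$ and $\bar\delta-c_4$ are the functionals $D$ associated with
\[
G(z,v,h)\triangleq f(z,v)\bigl(\phi(-av,h)+\lambda_2\phi(bv,h)\bigr)\quad\text{and}\quad\bar G(z,h)\triangleq\int G(z,v,h)\dd v,
\]
respectively.

As $\frac r2(a^{r-2}+\lambda_2b^{r-2})=c_3$, the function $G$ satisfies (A1) with $A=c_3f(z,v)H(v)$ and $\gamma^2=\max\{r-1,\frac1{r-1}\}$. By (\ref{phibound}) and (\ref{moment}), it satisfies (A2) with $W$ a constant multiple of
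\[
f(z,v)\bigl(\|v\|^{r-2}+(1+\|z\|)^{r-2}\bigr).
\]
Convexity, (\ref{elliptic}) and (A2) survive integration over $v$. By dominated convergence, so does the expansion in (A1). Thus $\bar G$ also satisfies both assumptions, with matrix $c_3B(z)$. Finally, put
\begin{align}\label{kr}
K_r(z)\triangleq\inf_P\rho(P)^{\frac2d}\int\E\,q(H(v),\tilde P)\,f(z,v)\dd v.
\end{align}
We arrive at the main theorem.

\begin{theorem}\label{main}
Let $d\geq1$ and $r>1$, and assume (\ref{moment}). As $n\to\infty$,
\begin{align}
\inf_{\#U\leq n}\bar\delta(U)&=c_4+c_3\kappa_d\,n^{-\frac2d}\bigl\|(\det B)^{\frac1d}\bigr\|_{\frac d{d+2}}+o(n^{-\frac2d}),\label{mainbar}\\
\inf_{\#U\leq n}\delta(U)&=c_4+c_3\,n^{-\frac2d}\|K_r\|_{\frac d{d+2}}+o(n^{-\frac2d}).\label{maintrue}
\end{align}
Any sequence of codebooks achieving (\ref{mainbar}) has point density proportional to $(\det B)^{\frac1{d+2}}$, and any sequence achieving (\ref{maintrue}) has point density proportional to $K_r^{\frac d{d+2}}$. If $d=1$ or $r=2$, then $K_r=\kappa_d(\det B)^{\frac1d}$, and the two statements coincide.
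\end{theorem}
\begin{proof}
Apply Theorem \ref{general} to $\bar G$, for which $K=c_3\kappa_d(\det B)^{1/d}$ by (\ref{det}), and to $G$, for which $K=c_3K_r$. If $d=1$ or $r=2$, each $H(v)$ is a multiple of $\mathbf I$. The integral in (\ref{kr}) is then $\E\,q(B(z),\tilde P)$, and (\ref{det}) applies again.
\end{proof}

\begin{example}
Theorem \ref{general} also covers $L>2$ sources with a joint density, a case left open in \cite{koyuncu}. Let $z$ be the unique minimizer of $\xi(u)=\sum_i\lambda_i\|u-x_i\|^r$, and let $v=(x_1-x_2,\ldots,x_1-x_L)$. Since $z-x_1$ depends only on $v$, the map $\mathbf x\mapsto(z,v)$ preserves volume. We have $z=x_i$ only if $x_i$ minimizes the sum of the other terms, which is a null event. As $\nabla\xi(z)=0$,
\[
\xi(z+h)-\xi(z)=\sum_i\lambda_i\phi(z-x_i,h).
\]
If (\ref{moment}) holds with each $X_i-Z$ in place of $V$, Theorem \ref{general} therefore gives the asymptotics of the distortion in excess of $\E\min_u\xi(u)$, with $A=\frac r2f_{\mathbf X}(\mathbf x)\sum_i\lambda_iH(z-x_i)$.\hfill\qedsymbol
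\end{example}

\section{Validity of the Determinant Formula}\label{secvalid}
This section is not needed for Theorem \ref{main}. It shows why the statement in \cite{koyuncu} had to be changed. We begin with a counterexample that can be checked by hand.

\begin{example}
Let $d=2$ and $r=26$. Let $Z$ be uniform on a unit square. Independently, let $V$ be uniform on the union of two discs of radius $\eta$ centered at $(1,0)$ and $(0,1)$. As $\eta\to0$, we have $B\to13\,\mathbf I$ on the square, so the coefficient of $1/n$ in (\ref{formula}) tends to $13c_3\kappa_2$. If we condition on one disc, $B$ tends to $\mathrm{diag}(25,1)$ or $\mathrm{diag}(1,25)$, and the coefficient tends to $5c_3\kappa_2$. Now use (\ref{mainbar}) to choose $\lfloor n/2\rfloor$ centers for each conditional source, and take the union. The coefficient achieved for $\delta$ is at most $10c_3\kappa_2+o(1)$ as $\eta\to0$. Hence (\ref{formula}) is false for small $\eta$.

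The asserted point density can fail too. Mix this source with one for which $Z$ is uniform on a second, disjoint square and $V$ is independent and uniform on the first disc. The ratio $K_r/(\kappa_2\sqrt{\det B})$ is at most $\frac{10}{13}+o(1)$ on the first square. It tends to $1$ on the second, where $H(v)\to\mathrm{diag}(25,1)$ uniformly. So the two point densities in Theorem \ref{main} differ.\hfill\qedsymbol
\end{example}

The coefficient is in fact too large for every source when $d\geq2$ and $r\neq2$. Fix $z$ with $0<\int\|H(v)\|f(z,v)\dd v<\infty$, so that $B=B(z)$ is positive definite. The gain from letting the assignment depend on $v$ is
\[
\Delta(S)\triangleq q(B,S)-\int q(H(v),S)f(z,v)\dd v=\int\bigl(s^TH(v)s-q(H(v),S)\bigr)f(z,v)\dd v\geq0,
\]
where $s$ is any point attaining $q(B,S)$. For finite $S$, this gain is continuous in the points of $S$.

\begin{lemma}\label{gain}
Let $d\geq2$ and $r\neq2$. If an open ball $O$ contains two distinct points of a finite set $F$, then $\int_O\Delta(F-y)\dd y>0$.
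\end{lemma}
\begin{proof}
Otherwise $\Delta(F-y)=0$ for all $y\in O$. Call $y\in O$ a tie if two distinct points $s,s'$ attain $q(B,F-y)$. At a tie, $s^TH(v)s=s'^TH(v)s'$ for a set of $v$ of positive measure. A nonzero quadratic form vanishes only on a null set, so
\[
(\|s\|^2-\|s'\|^2)\,\mathbf I+(r-2)(ss^T-s's'^T)=0.
\]
Taking the trace gives $\|s\|=\|s'\|$. Then $ss^T=s's'^T$, so $s'=-s$, and $y$ is the midpoint of two points of $F$. There are thus finitely many ties. As $d\geq2$, removing them leaves $O$ connected. On what remains, the minimizer of $(u-y)^TB(u-y)$ over $u\in F$ is locally constant in $y$, hence constant. But each point of $F\cap O$ is its own unique minimizer, a contradiction.
\end{proof}

\begin{theorem}\label{strict}
Let $r>1$ and assume (\ref{moment}). Then $\inf_{\#U\leq n}\delta(U)$ is given by (\ref{formula}) if and only if $d=1$ or $r=2$. In all other cases, the true coefficient of $n^{-2/d}$ is strictly smaller.
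\end{theorem}
\begin{proof}
Let $d\geq2$ and $r\neq2$. By Theorem \ref{main}, it suffices to show $K_r(z)<\kappa_d(\det B)^{1/d}$ for each $z$ as above. Consider the patterns with $\rho(P)=1$ and $\E\,q(B,\tilde P)\leq2\kappa_d(\det B)^{1/d}$. By Markov's inequality there is $R$, independent of $P$, such that $\tilde P$ misses any given ball of radius $R$ with probability at most $\frac14$. Let $O_\pm$ be the closed balls of radius $R$ about $(\pm2R,0,\ldots,0)$. Let $O$ be the open ball of radius $4R$ and $O'$ the closed ball of radius $11\gamma R$, both about $0$.

With probability at least $\frac14$, the set $F=\tilde P\cap O'$ meets both $O_+$ and $O_-$ and has at most $4|O'|$ points. Written as tuples with repetitions allowed, such sets form a compact family. By Lemma \ref{gain} and continuity, they all satisfy $|O|^{-1}\int_O\Delta(F-y)\dd y\geq c$ for some $c>0$ independent of $P$. On the same event, (\ref{local}) with $\ell=7R$ gives $\Delta(\tilde P-y)=\Delta(F-y)$ for $y\in O$. Translation invariance now yields $\E\Delta(\tilde P)\geq c/4$, and so
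\[
K_r(z)\leq\E\,q(B,\tilde P)-c/4.
\]
Take the infimum over $P$ and use (\ref{det}).
\end{proof}

The last two examples explain our standing assumptions.

\begin{example}\label{exone}
At $r=1$, the constant $\alpha$ is undefined, unless $\lambda_2=1$ and one reads $\alpha=1$. In that case, let $X_1,X_2$ be independent and uniform on $[0,1]$. Then $B=0$, and (\ref{formula}) predicts $c_4+o(n^{-2})$. However, $n$ centers cut $[0,1]$ into at most $n+1$ intervals, of lengths $l_i$. With probability $l_i^2/9$, both samples fall in the middle third of the $i$th interval, and the cost then exceeds $|X_1-X_2|$ by at least $2l_i/3$. Hence $\delta(U)-c_4\geq\frac2{27}\sum_il_i^3\geq\frac2{27}(n+1)^{-2}$.\hfill\qedsymbol
\end{example}

\begin{example}\label{exmoment}
The first term of (\ref{moment}) says that $c_4$ is finite. Without the other terms, (\ref{formula}) can fail for $d=1$ even though all its constants are finite.

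First let $r=2$ and let $V$ be bounded. Adapting \cite[Example 6.4]{gl}, let $Z$ be uniform on $[4^i,4^i+1]$ with probability proportional to $16^{-i}i^{-2}$, $i\geq1$. Then $\E Z^2$ and $\|B\|_{1/3}$ are finite. Given $n$ centers, at least $n$ of the intervals $(4^i/2,2\cdot4^i)$ with $i\leq2n$ contain none. Each adds at least a constant times $i^{-2}$ to $\delta(U)-c_4$, which is therefore of order at least $1/n$.

Next let $1<r<2$, and choose integers $n_i$ with $2^{-i}n_i^{2-r}\to\infty$. With probability $2^{-i}$, let $V$ be uniform on $[1/n_i,2/n_i]$ and, independently, let $Z$ be uniform on $2n_i$ equal intervals of total length $l_i\leq\frac12$, centered at the points $j/(2n_i)$, $1\leq j\leq2n_i$. This source is bounded. Any $n_i$ centers leave half of these intervals at distance at least $1/(8n_i)$. By homogeneity and strict convexity, $\delta(U)-c_4\geq c\,2^{-i}n_i^{-r}$, which is not $O(n_i^{-2})$. Yet $\int B^{1/3}\leq C\sum_i(2^{-i}n_i^{2-r})^{1/3}l_i^{2/3}$ is finite if the $l_i$ are small enough.\hfill\qedsymbol
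\end{example}

\section{Conclusion}\label{secconc}
Averaging over translations gives the high-resolution distortion and point density of common-center quantization directly, with the squared-error Zador theorem for densities as a special case. The determinant formula of \cite{koyuncu} is exact when clusters are assigned through $Z$ alone. For the original problem it is exact only when $d=1$ or $r=2$, and otherwise $\kappa_d(\det B)^{1/d}$ must be replaced by the smaller function $K_r$. Like $\kappa_d$, this function is defined by an optimization over periodic sets, and we do not have a closed form for it in general.

\end{document}
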